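\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{The Finite-State Multiple Access Channel at Nonvanishing Error:
A Strong Converse Without Feedback and a Counterexample With Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user Finite-State Multiple Access Channel (FS-MAC), with finite
input and output alphabets and with feedback that is a time-invariant function of
the output, when the average error probability need not vanish. Permuter, Weissman
and Chen found the capacity region, with a weak converse, for indecomposable
channels without feedback, and for channels with feedback whose state is a
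stationary ergodic Markov chain unaffected by the inputs. Without feedback, we prove
an exponential strong converse for every indecomposable FS-MAC. More generally, for
every FS-MAC without feedback whose initial state has full support, we determine the
closed convex hull of the rates attainable with error probability bounded away from
one. With feedback, we extend the capacity formula to all stationary ergodic states
unaffected by the inputs, Markov or not. We also show that with feedback the strong
converse can fail. For each $\epsilon\in(0,1)$ there is a memoryless MAC, whose
senders observe different parts of the output, with an $\epsilon$-capacity region
strictly larger than its capacity region. The strong converse under perfect feedback
is left open.
\end{abstract}

\section{Introduction}
Coding theorems for the Multiple Access Channel (MAC) have a long history, and we
first recall those that bear on this work. Ahlswede \cite{Ahl73} found the capacity
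region of the memoryless MAC. Dueck \cite{Dueck} proved its strong converse: outside
the region, the error probability tends to one. Ahlswede \cite{Ahl82} gave a second
proof by wringing, and Kosut \cite{Kosut} refined wringing to obtain a second-order
bound.

In \cite{Kramer}, Kramer expressed the feedback capacity region of the memoryless
MAC through directed information. In \cite{PWC08}, Permuter, Weissman and Chen
showed that a limit $\lim\mathcal R_n$ of directed-information regions is the
capacity region of two families of Finite-State MACs (FS-MACs). The first has
time-invariant feedback and a stationary ergodic Markov state that the inputs do not
affect \cite[Theorem 3]{PWC08}. The second consists of the indecomposable channels
without feedback \cite[Theorem 5]{PWC08}. The journal version \cite{PWC09} also
treats limited intersymbol interference. All these converses are weak. For a single
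sender with perfect feedback, Kim \cite{Kim} allowed arbitrary stationary ergodic
noise.

In \cite{Han}, Han gave information-spectrum formulas and strong converse criteria
for a general MAC without feedback, and Han and Yagi \cite{HanYagi} recently treated
$\epsilon$-capacity regions of mixed MACs. For one sender, the strong converse is
classical both for indecomposable channels without feedback and for memoryless
channels with feedback \cite{Wolfowitz}. For memoryless networks it holds when the
cut-set bound is tight \cite{FongTan}, and Kosut and Kliewer \cite{KK} related the
general question to edge removal. It fails for the Gaussian MAC with feedback under
an expected power constraint \cite{TFT}, by a mechanism that depends on that
constraint.

In this work, we strengthen both capacity theorems of \cite{PWC08} and decide, for
each of them, whether it remains true at a fixed positive error probability. We
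consider two senders, finite input and output alphabets, and average error.
\begin{enumerate}
\item With feedback, $\lim\mathcal R_n$ is the capacity region for every stationary
ergodic state process unaffected by the inputs. The state need be neither finite nor
Markov (Theorem \ref{t_erg}).
\item The feedback theorem has no strong converse, even for memoryless channels
without cost constraints (Theorem \ref{t_fail}). Our examples give the two senders
different functions of the output. They do not settle the case of perfect feedback.
\item Without feedback, every FS-MAC obeys an exponential strong converse outside the
limit of an explicit sequence of regions. If the initial state has full support, this
limit is the closed convex hull of all the $\epsilon$-capacity regions
(Theorems \ref{t_outer} and \ref{t_all}).
\item For indecomposable channels without feedback, that limit is the capacity region.
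At distance $\Delta\le1$ from it, the probability of correct decoding is at most
$e^{1-\gamma n\Delta^3}$, where $\gamma>0$ depends only on the channel
(Theorem \ref{t_ind}).
\end{enumerate}

Our derivations draw on several earlier ideas. Theorem \ref{t_erg} combines the
concatenated code-trees of \cite{PWC08} with Gallager's device of cycling through
block phases \cite[Sec. 9.8]{Gallager}, which Kim also used. The example in that
theorem rests on a filter that never forgets, a phenomenon found by Kaijser
\cite{Kaijser}. Theorem \ref{t_outer} uses Kosut's form of wringing, reference output
distributions as in \cite{PPV}, and conditioning on correct decoding as in \cite{TW}.
The channel of Theorem \ref{t_fail} is built around the chained Bell game \cite{BC};
nonlocal games were used to construct MACs in \cite{LALS}. Its all-or-nothing behavior
is analogous to the counterexample of Holmgren and Yang \cite{HY} to non-signaling
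parallel repetition with three players. Our converse for it runs a ring of copies of
the encoders, in the spirit of the inflation method \cite{WSF}.

Section \ref{s_model} sets out the model, and Section \ref{s_prelim} collects facts
about directed information and convex regions. Sections \ref{s_fb} and \ref{s_nofb}
contain the results with and without feedback, together with their proofs. Section
\ref{s_app} gives two applications, and Section \ref{s_conc} lists open questions.

\section{Channel Model}\label{s_model}
An FS-MAC has finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y,\mathcal S$ and a
transition law $P(y_i,s_i|x_{1i},x_{2i},s_{i-1})$. It is memoryless if
$|\mathcal S|=1$. The initial state $S_0$ has law $\pi$ and is independent of the
messages. In an $(M_1,M_2,n)$ code, the messages $W_l$, $l=1,2$, are independent and
uniform on sets of size $M_l$. The input of sender $l$ at time $i$ is a function of
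$W_l$ and $z_l^{i-1}$, where $z_{li}=f_l(y_i)$. Constant functions $f_l$ give no
feedback, and identity functions give perfect feedback. The decoder sees $Y^n$.

Logarithms are natural. The rate pair of a code is $n^{-1}(\log M_1,\log M_2)$, and
$P_c$ is the probability that both messages are decoded correctly. For
$0\le\epsilon<1$, the {\it $\epsilon$-capacity region} $\C_\epsilon$ is the closure of
the set of $R\in\mathbb R_+^2$ for which there are codes, one for each $n$, with
\[
\liminf n^{-1}\log M_l\ge R_l\quad(l=1,2),\qquad \liminf P_c\ge1-\epsilon .
\]
The capacity region is $\C=\C_0$. The {\it strong converse} holds if $\C_\epsilon=\C$
for all $\epsilon<1$.

We use indecomposability in Gallager's sense \cite[Sec. 4.6]{Gallager}. It provides an
integer $m$ such that, for every fixed pair of input words of length $m$, the laws of
$S_m$ from any two initial states are within total variation distance $1/2$.

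\section{Preliminaries}\label{s_prelim}
\subsection{Directed information and code-trees}
Write $a^+=\max(a,0)$, applied coordinatewise to vectors, and let
\[
\Pi(a_1,a_2,a_3)=\{R\in\mathbb R_+^2:\ R_1\le a_1^+,\ R_2\le a_2^+,\ R_1+R_2\le a_3^+\}.
\]
For $t\ge0$, subtracted from every coordinate,
\begin{equation}\label{e_shift}
R\in\Pi(a)\quad\Longrightarrow\quad (R-t)^+\in\Pi(a-t).
\end{equation}
The directed informations \cite{Massey,Kramer} that we need are
\[
I_1=\sum_{i=1}^nI(X_1^i;Y_i|Y^{i-1},X_2^i),\quad
I_2=\sum_{i=1}^nI(X_2^i;Y_i|Y^{i-1},X_1^i),\quad
I_3=\sum_{i=1}^nI(X_1^i,X_2^i;Y_i|Y^{i-1}).
\]
As in \cite{PWC08}, $\mathcal R_n$ is the union of $n^{-1}\Pi(I_1,I_2,I_3)$ over the
input laws $Q(x_1^n\|z_1^{n-1})Q(x_2^n\|z_2^{n-1})$, where
$Q(x^n\|z^{n-1})=\prod_iQ(x_i|x^{i-1},z^{i-1})$.

A code-tree of depth $n$ assigns an input to every feedback string of length less than
$n$. Independent random code-trees $A_1,A_2$ induce an input law of the above form.
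Every such law arises this way, by drawing each sender's random choices in advance.
Moreover \cite{Kramer},
\begin{equation}\label{e_tree}
I_1=I(A_1;Y^n|A_2),\qquad I_2=I(A_2;Y^n|A_1),\qquad I_3=I(A_1,A_2;Y^n).
\end{equation}
This holds for any causal channel. Indeed, $P(y_i|y^{i-1},a_1,a_2)$ depends on the trees
only through $(x_1^i,x_2^i)$, and $P(y_i|y^{i-1},a_l)$ depends on $a_l$ only through
$x_l^i$.

We quote one coding theorem, in the case without feedback.
\begin{lemma}\label{l_inner}
({\it Inner bound} \cite[Theorem 1]{PWC08}, \cite{PWC09}.) Consider any FS-MAC without
feedback. For independent $X_1^n,X_2^n$, let
$\underline I_1,\underline I_2,\underline I_3$ be the minima over $s_0$ of
$I(X_1^n;Y^n|X_2^n,s_0)$, $I(X_2^n;Y^n|X_1^n,s_0)$ and $I(X_1^n,X_2^n;Y^n|s_0)$, each
reduced by $\log|\mathcal S|$. Then
$\underline{\mathcal R}_n=\conv\bigcup n^{-1}\Pi(\underline I_1,\underline I_2,\underline I_3)$,
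with the union over all such inputs, is achievable whatever the initial state.
\end{lemma}

\subsection{Support functions and convergence of 2D regions}
A {\it weight} is a vector $\mu\in\mathbb R_+^2$ with $\max(\mu_1,\mu_2)=1$. Let
$\mathcal A\subset\mathbb R_+^2$ be nonempty, compact, convex, and closed under
decreasing coordinates within $\mathbb R_+^2$. Its support function
$h(\nu)=\max_{R\in\mathcal A}\nu\cdot R$ satisfies $h(\nu)=h(\nu^+)$, so $\mathcal A$
is determined by the values of $h$ at weights. We use three standard facts.
\begin{enumerate}
\item The $\ell_1$ distance to $\mathcal A$ from a point
$R\in\mathbb R_+^2\setminus\mathcal A$ is $\max_\mu[\mu\cdot R-h(\mu)]$.
\item The maximizer of $\mu\cdot R$ over $\mathcal A$ is unique for all but countably
many weights.
\item If the support functions of a bounded sequence of such sets converge at every
weight, then the sets converge in Hausdorff distance to a set of the same kind, whose
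support function is the limit.
\end{enumerate}

\section{FS-MAC with time-invariant feedback}\label{s_fb}
\subsection{Capacity}
In this subsection only, the state may take values in any standard Borel space. The
process $S=(S_0,S_1,\dots)$ is stationary, ergodic and independent of the messages.
Given $S$, the messages and the past, $Y_i$ has law $P(\cdot|x_{1i},x_{2i},S_{i-1})$.
Finite Markov chains give the setting of \cite[Theorem 3]{PWC08}.

\begin{theorem}\label{t_erg}
({\it Stationary ergodic states.}) For every such channel and all $f_1,f_2$, the limit
$\lim\mathcal R_n$ exists and equals $\C$, and
$\C_\epsilon\subseteq(1-\epsilon)^{-1}\C$. For no $\epsilon\in(0,1)$ can this factor be
lowered for the whole class, even if the state is restricted to be a finite,
irreducible, aperiodic Markov chain.
\end{theorem}
\begin{IEEEproof}
We first show that $\mathcal R_n\subseteq\C$. Fix independent random code-trees of
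depth $n$, a point $R\in n^{-1}\Pi(I_1,I_2,I_3)$, and $\eta>0$. Let
$\imath_1,\imath_2,\imath_3$ be the information densities of the three mutual
informations in (\ref{e_tree}). They are bounded on the support of $(A_1,A_2,Y^n)$.

Use $nK$ blocks of length $n$, which begin just after the times
\[
j(Kn+1)+kn,\qquad 0\le j<n,\quad 0\le k<K .
\]
Give sender $l$ a total of $M_l=\lceil e^{nK(nR_l-2\eta)}\rceil$ messages. Draw an
independent tree for each message and block. A tree uses only the feedback from its
own block. By stationarity, each transmitted block has the law of $(A_1,A_2,Y^n)$.

Fix $v\in\{1,2,3\}$, and let $\sigma$ be the shift. Given $S$, the blocks are
independent, and the conditional mean of $\imath_v$ in the block after time $t$ is
$F(\sigma^tS)$, for a bounded $F$ with mean $I_v$. By the mean ergodic theorem,
$K^{-1}\sum_kF\circ\sigma^{kn}$ converges in $L^1$ to a $\sigma^n$-invariant function
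$\bar F$. As $\sigma$ preserves the measure, the average of the conditional means over
all blocks converges in $L^1$ to $n^{-1}\sum_j\bar F\circ\sigma^j$. This function is
$\sigma$-invariant, and so equals $I_v$. By Chebyshev's inequality given $S$, the
average of $\imath_v$ over the blocks tends to $I_v$ in probability.

The decoder looks for a unique message pair whose three sums of densities are at least
$nK(I_v-\eta)$. The true pair qualifies with probability tending to one. Say that a
wrong pair has type $1$, $2$ or $3$ if its first message only, its second only, or both
are wrong. There are at most $e^{nK(I_v-2\eta)}$ pairs of type $v$. The trees of a wrong
message are independent of the transmission, so for such a pair $\exp\sum\imath_v$ has
mean one. By Markov's inequality, the pair qualifies with probability at most
$e^{-nK(I_v-\eta)}$. The error probability therefore vanishes as $K\to\infty$. Padding
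covers all other lengths, and $\eta\to0$ gives $R\in\C$.

Conversely, Fano's inequality and (\ref{e_tree}) bound $P_c\log M_1$, $P_c\log M_2$ and
$P_c\log(M_1M_2)$ by the corresponding $I_v+\log2$. With (\ref{e_shift}),
\[
(1-\epsilon)\C_\epsilon\subseteq\liminf\mathcal R_n\subseteq\limsup\mathcal R_n\subseteq\C .
\]
Taking $\epsilon=0$ identifies the limit.

For the last claim, fix integers $0<a<b$ and $q$. Let $\Theta_i$ be i.i.d.\ uniform on
$\mathbb Z_b$, and put $S_{i-1}=(\Theta_{i-1},\Theta_i)$. Sender 2 has one input letter.
Sender 1 transmits $(g_i,d_i)\in\mathbb Z_b\times\mathbb Z_q$. The output is
$(S_{i-1},V_i)$, where $V_i=d_i$ if $\Theta_{i-1}-g_i\in\{0,\dots,a-1\}$, and $V_i$ is an
erasure otherwise. The feedback is $\Theta_i-\Theta_{i-1}$.

In any code, $g_i$ is independent of $\Theta_{i-1}$. Hence
$I(W_1;Y^n)\le H(V^n)\le n(\frac ab\log q+\log2)$. On the other hand, the sender can use
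$g_i=\Theta_{i-1}-\Theta_0$, and then with probability $a/b$ there is no erasure at all.
Thus $(\log q,0)\in\C_{1-a/b}$. Let $q\to\infty$, and let $a/b$ decrease to $1-\epsilon$.
\end{IEEEproof}

\subsection{Failure of the strong converse}
The last example depends on a state that the senders cannot control. A memoryless
channel has no such state: whatever it receives from the past comes through the senders,
who are free to replace it by values agreed in advance. The strong converse can
nevertheless fail.

\begin{theorem}\label{t_fail}
({\it Memoryless counterexample.}) For every even $N\ge4$ there is a constant $K_N$ with
the following property. For every $q\ge2$ there are a two-user memoryless MAC with finite
alphabets and feedback functions $f_1,f_2$ such that
\begin{equation}\label{e_ach}
(\log q,\tfrac12\log q)\in\C_{1/N},
\end{equation}
whereas every $R\in\C$ satisfies
\begin{equation}\label{e_con}
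R_1+\Big(2-\frac1N\Big)R_2\le\Big(2-\frac1N\Big)\log q+K_N .
\end{equation}
In particular, if $\log q>2NK_N$, then $\C_\epsilon\ne\C$ for all $\epsilon\in[1/N,1)$.
\end{theorem}

The channel issues pairs of tickets. When the senders later redeem a pair, the receiver
obtains one extra symbol. Redemption requires a suitable pair of keys, which can be
guessed with probability $1-1/N$. A successful redemption returns the keys for the
previously issued tickets, so one correct guess redeems them all.

\subsubsection{The channel}
Let $N=2k$, and regard $\mathbb Z_N$ as a cycle with edges $\{j,j+1\}$. Bits and binary
vectors are added modulo two. A {\it ticket} $T=(c,g,a,p)$ for sender $l$ consists of
\begin{itemize}
\item a color $c\in\mathbb Z_N$ with $c\equiv l\pmod 2$;
\item a table $g$, with one bit $g(e)$ for each edge $e$ not containing $c+k$;
\item a bit $a$;
\item two slots $p(e)\in\mathbb Z_q$, one for each edge $e$ containing $c$.
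\end{itemize}
Its {\it mark} $m(T)$ is $1$ if $c\in\{0,1\}$ and $0$ otherwise. A pair $(T_1,T_2)$ has
{\it type} $(\beta,\phi)\in\{0,1\}\times\mathbb Z_q$ if its colors form an edge $e$, its
tables agree wherever both are defined, and
\[
a_1+a_2+g_1(e)=\beta,\qquad p_2(e)-p_1(e)=\phi .
\]
Both tables contain $e$, since $k\ge2$. The {\it value} of the pair is $p_1(e)$. Note that
$m(T_1)m(T_2)=1$ exactly when $e=\{0,1\}$.

Together the two tables omit just one edge, the one opposite $e$. A uniform pair of a given
type is therefore obtained by choosing the following independently and uniformly: the edge
$e$, the $N-1$ table bits, one of the bits $a_l$, one of the two slots at $e$, and the two
slots at other edges.

A {\it key} is a vector $\xi\in\{0,1\}^{2N-2}$. Define three Hamming distances
\[
w(0)=1,\qquad w(1)=2N-3,\qquad w(*)=N-1 .
\]
An input of sender $l$ consists of a mode ({\it issue} or {\it redeem}), a symbol
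$d_l\in\mathbb Z_q$, a bit $u_l$, a ticket $T_l$ and a key $\xi_l$. Put
\[
\phi=\begin{cases}
d_1-d_2&\text{if both modes are issue},\\
d_1&\text{if both modes are redeem},\\
0&\text{otherwise}.
\end{cases}
\]
The channel {\it accepts} if both modes are redeem, $(T_1,T_2)$ has type $(u_1u_2,0)$, and
the keys are at distance $w(m(T_1)m(T_2))$. At every use, it independently produces
\begin{itemize}
\item a uniform pair $(T_1',T_2')$ of type $(u_1u_2,\phi)$;
\item a uniform pair of keys $(\xi_1',\xi_2')$ at distance $w(u_1u_2)$ if it accepts, and
at distance $w(*)$ if it does not.
\end{itemize}
Let $V$ be the value of $(T_1,T_2)$ if the channel accepts, and an erasure otherwise. The
output and feedback are
\[
Y=(T_1',\xi_1',T_2',\xi_2',V),\qquad f_l(Y)=(T_l',\xi_l').
\]
The receiver can compute $\phi$ from $Y$.

\subsubsection{Proof of (\ref{e_ach})}
We use $2n$ transmissions. At each time $t=1,\dots,n$, both senders use the issue mode and
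send fresh message symbols $d_{lt}$. The bit $u_{lt}$ is the mark of the ticket received at
time $t-1$, with $u_{l1}=0$. Sender $l$ adds $d_{lt}$ to both slots of the ticket received
at time $t$, and stores the result as $\hat T_{lt}$. The pair $(\hat T_{1t},\hat T_{2t})$
has type $(u_{1t}u_{2t},0)$. Its value is $d_{1t}$ plus a slot that the receiver has seen.

The senders then redeem in the order $t=n,n-1,\dots,1$, submitting $\hat T_{lt}$ and
$u_{lt}$. For $t=n$ they use two fixed keys at distance $w(0)$. Afterwards each uses the key
just received. In each of these $n$ steps, sender 1 also sends a fresh message symbol, which
the receiver reads from $\phi$.

The first redemption is accepted unless the edge drawn at time $n$ is $\{0,1\}$, an event of
probability $1/N$. If pair $t>1$ is accepted, the returned keys are at distance
\[
w(u_{1t}u_{2t})=w\big(m(\hat T_{1,t-1})\,m(\hat T_{2,t-1})\big),
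\]
so pair $t-1$ is accepted as well. In that case the receiver obtains every $d_{1t}$ from the
values, and then every $d_{2t}$ from $d_{1t}-d_{2t}$. Thus $M_1=q^{2n}$, $M_2=q^n$ and
$P_c\ge1-1/N$. One idle transmission covers odd lengths.

\subsubsection{A ring of senders}
Place a sender at each $i\in\mathbb Z_N$: a copy of sender 1 at odd $i$, and a copy of
sender 2 at even $i$. {\it Link} $i$ is the pair of copies $i,i+1$. Each copy chooses one
input, which is used on both of its links. From now on, subscripts on the components of
inputs and feedback refer to copies.

\begin{lemma}\label{l_fold}
If all $N$ links accept, then $\sum_iu_iu_{i+1}$ is even, and the input colors satisfy
$c_{i-1}=c_{i+1}$ for some $i$.
\end{lemma}
\begin{IEEEproof}
The colors form a closed walk of length $N$ on the cycle, with edges
$e_i=\{c_i,c_{i+1}\}$. Let $\mathbf1$ be the all-one key. Each $\xi_i+\xi_{i+1}$ is a unit
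vector, plus $\mathbf1$ if $e_i=\{0,1\}$. These $N$ vectors sum to zero. As $2N-2>N$, the
vector $\mathbf1$ is not a sum of $N$ unit vectors. So the walk crosses $\{0,1\}$ an even
number of times.

A closed walk of length $N$ that winds around the cycle crosses each edge once. Our walk
therefore lifts to a closed walk on the integers, whose range is an interval of length
$D\le k$. It crosses each edge an even number of times. At a maximum of the lift,
$c_{i-1}=c_{i+1}$.

We claim that all crossings of an edge $e$ use the same table bit. If $e$ is in every table,
this follows from the agreement of adjacent tables. Otherwise some color of the walk is at
distance $k$ from an end of $e$. Then $D=k$, and $e$ contains an extreme point of the range.
When $D=k$, the walk goes straight from one extreme to the other and back. So $e$ is crossed
just twice, into and out of that extreme point. Both crossings involve the ticket at that
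point, and the claim follows.

Summing $u_iu_{i+1}=a_i+a_{i+1}+g_i(e_i)$ over $i$ now gives zero modulo two.
\end{IEEEproof}

The next lemma shows that the ring can be run with each copy receiving a single feedback
symbol per step.

\begin{lemma}\label{l_ring}
For any inputs of the $N$ copies, there is a joint law of $(T_i',\xi_i')_{i\in\mathbb Z_N}$
under which every link has the feedback law prescribed by the channel. Moreover, with
$e_i'=\{c_i',c_{i+1}'\}$, the $N$ slot pairs $(p_i'(e_i'),p_{i+1}'(e_i'))$ are independent,
and each slot is uniform.
\end{lemma}
\begin{IEEEproof}
{\it Tickets.} Let $c_i'=\rho\pm i$, with a uniform even $\rho$ and one uniform sign common
to all $i$. Then $i\mapsto e_i'$ is a bijection from links to edges, and each $e_i'$ is
uniform. Draw a table $g$ on all $N$ edges, uniformly subject to
$\sum_eg(e)=\sum_iu_iu_{i+1}$. Any $N-1$ of its bits are independent and uniform. Give each
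copy the part of $g$ that belongs to its color.

Draw $a_0'$ uniformly, and set $a_{i+1}'=a_i'+g(e_i')+u_iu_{i+1}$. The constraint on $g$
makes this consistent around the ring. Independently for each link, draw its two slots
uniformly subject to the difference $\phi$ required on that link. Each link now has a
uniform pair of the required type.

{\it Keys.} Let $\beta_i=u_iu_{i+1}$ if link $i$ accepts, and $\beta_i=*$ otherwise. We find
vectors $v_i$ of weight $w(\beta_i)$ with $\sum v_i=0$. Let $r$ be the number of rejecting
links, and let $\mathbf e_j$ denote the unit vectors.

If $r=0$, take $v_i=\mathbf e_1+\beta_i\mathbf1$. The sum vanishes by Lemma \ref{l_fold}.
If $r>0$, it suffices to make the sum $0$ or $\mathbf1$, since complementing a vector of
weight $w(*)$ preserves its weight. There are three cases.
\begin{itemize}
\item If $r$ is even, give the accepting links $\mathbf e_1+\beta_i\mathbf1$, and give all
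rejecting links the same vector of weight $N-1$.
\item If $r=1$, give the accepting links $\mathbf e_j+\beta_i\mathbf1$ with distinct
$j=1,\dots,N-1$, and give the rejecting link $\mathbf e_1+\dots+\mathbf e_{N-1}$.
\item If $r\ge3$ is odd, give the accepting links $\mathbf e_1+\beta_i\mathbf1$. Take disjoint
sets $E_1,E_2,E_3$ of $k-1$ coordinates each, avoiding coordinate $1$. Give three rejecting
links the indicators of the sets $\{1\}\cup E_j\cup E_{j'}$, $j<j'$. These have weight $N-1$
and sum to $\mathbf e_1$. Give the other $r-3$ rejecting links a common vector of weight $N-1$.
\end{itemize}
Apply one uniform permutation of coordinates to all the $v_i$. Draw $\xi_0'$ uniformly, and
set $\xi_{i+1}'=\xi_i'+v_i$. These choices are independent of the tickets, and each link
receives a uniform pair of keys at the required distance.
\end{IEEEproof}

\subsubsection{Proof of (\ref{e_con})}
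Take any code of length $n$. Give the $N$ copies independent messages and run their encoders,
drawing the feedback at each time by Lemma \ref{l_ring}. The symbol $V$ of a link is determined
by its inputs. By induction on time, the messages and outputs of every link have exactly the
law of $(W_1,W_2,Y^n)$ under the code.

At a time when all links accept, choose the first $i$ whose input colors satisfy
$c_{i-1}=c_{i+1}$, and call link $i$ {\it folded} at that time. Let $\Omega$ record, for all
times and all copies, the modes, the input colors, which links accept, and all feedback other
than the slots. It determines the folded links, and
\[
H(\Omega)\le nK_0,
\]
where $K_0$ depends on $N$ but not on $q$.

Let $\Lambda_i$ consist of the message of copy $i$ and its received slots
$(p_i'(e_{i-1}'),p_i'(e_i'))$ at all times. The inputs of copy $i$ are functions of
$(\Lambda_i,\Omega)$. Since $N\ge4$, the four slots received by copies $i-1$ and $i+1$ at any
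time come from four distinct links. They are thus independent and uniform given the entire
past of the ring. Consequently $\Lambda_{i-1}$ and $\Lambda_{i+1}$ are independent.

Fix a link $i$, and let $V_{\rm f}$ list its symbols $V$ at the times when it is folded. At
such a time, links $i-1$ and $i$ accept with the same edge $e$, so
$V=p_{i-1}(e)=p_i(e)=p_{i+1}(e)$. Hence $V_{\rm f}$ is a function of $(\Lambda_{i-1},\Omega)$
and also a function of $(\Lambda_{i+1},\Omega)$. It follows that
\begin{equation}\label{e_fold}
H(V_{\rm f}|\Omega)\le I(\Lambda_{i-1};\Lambda_{i+1}|\Omega)\le H(\Omega)\le nK_0 .
\end{equation}

On this link, let $n_{\rm I}$ count the times when both modes are issue, $n_{\rm R}$ the times
when both are redeem, and $n_{\rm A}$ the times when the link accepts and is not folded. Let
$U$ list the slots $p_i'(e_{i-1}')$, $p_i'(e_i')$ and $p_{i+1}'(e_{i+1}')$ at all times. These
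come from three distinct links, so $U$ is independent of the messages. The output $Y^n$ is a
function of $(U,\Omega,\phi^n,V^n)$. Using (\ref{e_fold}),
\begin{equation}\label{e_sum}
I(W_1,W_2;Y^n)\le H(\Omega,\phi^n,V^n)\le2nK_0+\E[n_{\rm I}+n_{\rm R}+n_{\rm A}]\log q .
\end{equation}

Next, $(W_1,U,\Omega,\phi^{t-1})$ determines the input of sender 1 at time $t$. Given this
input and $\Omega$, the symbol $\phi_t$ is known unless both modes are issue. Also, $V_t$ is
either an erasure or one of the two slots submitted by sender 1. By the chain rule,
\begin{equation}\label{e_ind}
I(W_2;Y^n|W_1)\le H(\Omega,\phi^n,V^n|W_1,U)\le nK_0+n\log3+\E[n_{\rm I}]\log q .
\end{equation}

Add $1-1/N$ times (\ref{e_ind}) to (\ref{e_sum}). One time step contributes the following
amount to the coefficient of $\log q$:
\[
\begin{array}{ll}
2-1/N&\text{if both modes are issue},\\
2&\text{if the link accepts and is not folded},\\
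1&\text{if both modes are redeem, and the link rejects or is folded},\\
0&\text{if the modes differ}.
\end{array}
\]
At every time, these contributions sum to at most $2N-1$ over the ring. This is clear if all
modes are issue. If the modes are not all equal, some link contributes $0$. If all modes are
redeem, some link rejects or is folded, and contributes $1$. The mutual informations are the
same on all links, so averaging over the links gives
\[
I(W_1,W_2;Y^n)+\Big(1-\frac1N\Big)I(W_2;Y^n|W_1)
\le n\Big[\Big(2-\frac1N\Big)\log q+3K_0+\log3\Big].
\]
Fano's inequality yields (\ref{e_con}) with $K_N=3K_0+\log3$. At the point (\ref{e_ach}), the
left side of (\ref{e_con}) equals $(2-\frac1{2N})\log q$, which exceeds the right side when
$\log q>2NK_N$. This proves Theorem \ref{t_fail}. \hfill$\blacksquare$

\section{FS-MAC without feedback}\label{s_nofb}
In this section there is no feedback. The state is finite, may depend on the inputs, and need
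not be observed by any terminal. Write $P_s(y|x)$ for the law of an output block given the
input blocks $x=(x_1,x_2)$ and the initial state $s$. Put
\[
\kappa=\log(3|\mathcal X_1||\mathcal X_2||\mathcal Y|)>1 .
\]

\subsection{Outer bound}
Define
\[
\mathcal O_n=\conv\bigcup\frac1n\,
\Pi\big(I(X_1^n,S_0;Y^n|X_2^n),\ I(X_2^n,S_0;Y^n|X_1^n),\ I(X_1^n,X_2^n,S_0;Y^n)\big),
\]
where the union is over all laws $Q(x_1^n)Q(x_2^n)\omega(s_0|x_1^n,x_2^n)$. Letting the initial
state depend on the inputs is an idea taken from the outer bound $\overline{\mathcal R}_n$ of
\cite{PWC08}. That bound chooses $\omega$ separately for each inequality, whereas here one
$\omega$ serves all three.

The region $\mathcal O_n$ is compact and contains $\mathcal R_n$. Let $h_n$ be its support
function. Independence of the inputs gives $I(X_2^n;Y^n)\le I(X_2^n,S_0;Y^n|X_1^n)$, so each
pentagon contains the corner $n^{-1}\big(I(X_1^n,S_0;Y^n|X_2^n),\,I(X_2^n;Y^n)\big)$. Hence,
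for $\mu=(1,\theta)$ with $0\le\theta\le1$,
\begin{equation}\label{e_h}
nh_n(\mu)=\max_{Q,\omega}\big[(1-\theta)I(X_1^n,S_0;Y^n|X_2^n)+\theta I(X_1^n,X_2^n,S_0;Y^n)\big].
\end{equation}
By symmetry, we treat only weights of this form in the proofs.

\begin{theorem}\label{t_outer}
({\it Exponential outer bound.}) Consider any FS-MAC without feedback and any initial law. Let
$L\ge1$ be an integer, $0<\Delta\le1$, and $n\ge4\kappa L/\Delta$. If the rate pair $R$ of a
code of length $n$ satisfies $\mu\cdot R\ge h_L(\mu)+1/L+\Delta$ for some weight $\mu$, then
\[
P_c\le\exp\Big(-\frac{n\Delta^2}{240\kappa^2L}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Assume $P_c>0$. Put $\tau=-\log P_c$, $\Gamma=\kappa L$ and $\delta=\Delta/(40\kappa^2L)$, so
that $\delta\le1/2$ and $\delta\Gamma\le1$. Pad the code to $B=\lceil n/L\rceil$ blocks of
length $L$. Block $b$ has inputs $\mathbf X_b=(\mathbf X_{1b},\mathbf X_{2b})$, output
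$\mathbf Y_b$ and initial state $\Sigma_b$.

{\it Step 1: wringing.} Let $\psi(w_1,w_2)$ be the probability of correct decoding given the
messages. Choose a nonempty rectangle $A=A_1\times A_2$ of message pairs that maximizes
$|A|^{\delta-1}\sum_A\psi$. Let $\mathbb P$ be the law of the system when the messages are
uniform on $A$, and let $G$ be the event of correct decoding. Comparison with the full
rectangle gives $\mathbb P(G)|A|^\delta\ge P_c(M_1M_2)^\delta$. Therefore
\begin{equation}\label{e_wr}
\mathbb P(G)\ge e^{-\tau},\qquad \log\frac{M_1M_2}{|A|}\le\frac\tau\delta .
\end{equation}
Put $\tilde{\mathbb P}=\mathbb P(\cdot|G)$. By Jensen's inequality, every random variable $Z$
satisfies
\begin{equation}\label{e_jen}
\tilde\E Z\le\tau+\log\E[1_Ge^Z].
\end{equation}
Maximality also gives $\tilde{\mathbb P}(A')\le\mathbb P(A')^{1-\delta}$ for every rectangle
$A'\subseteq A$.

Let $Q_b$ and $\tilde Q_b$ be the laws of $\mathbf X_b$ under $\mathbb P$ and
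$\tilde{\mathbb P}$. Since there is no feedback, $Q_b$ is a product law and each event
$\{\mathbf X_b=x\}$ is a rectangle. So
$Q_b\ge\tilde Q_b^{1+2\delta}\ge\tilde Q_b(1+2\delta\log\tilde Q_b)$, and
\begin{equation}\label{e_tv}
\sum_x\big(\tilde Q_b(x)-Q_b(x)\big)^+\le2\delta H(\tilde Q_b)\le2\delta\Gamma .
\end{equation}

{\it Step 2: reference laws.} Consider pairs of laws $r(y|x_2)$, $r'(y)$ on $\mathcal Y^L$ with
all entries at least $\frac12|\mathcal Y|^{-L}$. They form a compact convex set. For such a
pair, let
\[
d(x,s)=(1-\theta)D\big(P_s(\cdot|x)\,\|\,r(\cdot|x_2)\big)+\theta D\big(P_s(\cdot|x)\,\|\,r'\big).
\]
Then $0\le d\le\Gamma$. Fix $\omega$, and take $r,r'$ to be equal mixtures of the uniform law
with the output laws induced by $Q_b\omega$. By (\ref{e_h}),
$\E_{Q_b\omega}d\le Lh_L(\mu)+\log2$.

This expectation is linear in $\omega$, and it is convex and continuous in $(r,r')$. By the
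minimax theorem, one pair $(r_b,r_b')$ satisfies the bound for all $\omega$. For this pair, put
$F_b(x)=\max_sd(x,s)$. Then $\E_{Q_b}F_b\le Lh_L(\mu)+\log2$, and (\ref{e_tv}) gives
\begin{equation}\label{e_F}
\tilde\E F_b(\mathbf X_b)\le Lh_L(\mu)+\log2+2\delta\Gamma^2 .
\end{equation}

{\it Step 3: channel fluctuations.} Define
\[
\imath_b=\log P_{\Sigma_b}(\mathbf Y_b|\mathbf X_b)
-(1-\theta)\log r_b(\mathbf Y_b|\mathbf X_{2b})-\theta\log r_b'(\mathbf Y_b).
\]
Under $\mathbb P$, condition on the messages and on everything before block $b$, including
$\Sigma_b$. The mean of $\imath_b$ is then at most $F_b(\mathbf X_b)$. Also
$\log P_{\Sigma_b}(\mathbf Y_b|\mathbf X_b)\le\imath_b\le\Gamma$. So for $t\ge0$, the
probability that $|\imath_b|>\Gamma+t$ is at most $|\mathcal Y|^Le^{-\Gamma-t}\le e^{-t}/2$.
The second moment of $\imath_b$ is thus at most $\Gamma^2+\Gamma+1\le3\Gamma^2$.

Using $e^z\le1+z+z^2$ for $z\le1$, block by block, we obtain
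\[
\E\exp\Big(\delta\sum_b[\imath_b-F_b(\mathbf X_b)]\Big)\le e^{3B\delta^2\Gamma^2}.
\]
With (\ref{e_jen}) and (\ref{e_F}), this gives
\begin{equation}\label{e_up}
\tilde\E\sum_b\imath_b\le B\big(Lh_L(\mu)+\log2\big)+5B\delta\Gamma^2+\tau/\delta .
\end{equation}

{\it Step 4: counting messages.} Given the messages, the joint law of the outputs and the states
between blocks is $\pi(s_1)\prod_bP_{s_b}(y_b|x_b)P(s_{b+1}|y_b,x_b,s_b)$. In the two
expectations below, the factors $P_{s_b}(y_b|x_b)$ cancel, and the remaining factors of this
law sum to at most one over the states. The decoding sets are disjoint, so
\[
\E\Big[1_G\prod_b\frac{r_b'(\mathbf Y_b)}{P_{\Sigma_b}(\mathbf Y_b|\mathbf X_b)}\Big]\le\frac1{|A|},
\qquad
\E\Big[1_G\prod_b\frac{r_b(\mathbf Y_b|\mathbf X_{2b})}{P_{\Sigma_b}(\mathbf Y_b|\mathbf X_b)}\Big]\le\frac1{|A_1|}.
\]
For the second bound, sum over $w_1$ with $w_2$ fixed. Applying (\ref{e_jen}) to the logarithm
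of each product, and then (\ref{e_wr}), gives
\begin{equation}\label{e_low}
\tilde\E\sum_b\imath_b\ge\log|A_1|+\theta\log|A_2|-\tau\ge n\mu\cdot R-2\tau/\delta .
\end{equation}

Finally, $B\le n/L+1\le2n/L$ and $Lh_L(\mu)+\log2\le\Gamma$. So (\ref{e_up}) and (\ref{e_low})
imply
\[
n\Delta\le\Gamma+10n\delta\kappa^2L+3\tau/\delta\le n\Delta/2+3\tau/\delta .
\]
Hence $\tau\ge n\Delta\delta/6$, which is the assertion.
\end{IEEEproof}

\subsection{Tightness}
\begin{lemma}\label{l_tight}
Suppose that $\pi$ has full support. For every $\eta\in(0,1)$ there is $p_\eta>0$ such that,
for every weight $\mu$ and all large $n$, some code of length $n$ has $P_c\ge p_\eta$ and
$\mu\cdot R\ge h_n(\mu)-6\eta$.
\end{lemma}
\begin{IEEEproof}
Take $Q,\omega$ attaining (\ref{e_h}), and let $V(y|x)=\sum_s\omega(s|x)P_s(y|x)$. Regard $V$
as a MAC that is used once, with inputs of law $Q$ and induced output laws $V(y|x_2)$ and
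$V(y)$. Put
\[
J_1=\frac1n\log\frac{V(Y^n|X_1^n,X_2^n)}{V(Y^n|X_2^n)},\qquad
J_2=\frac1n\log\frac{V(Y^n|X_2^n)}{V(Y^n)} .
\]
Then $\E[\mu\cdot J]\ge h_n(\mu)-n^{-1}\log|\mathcal S|$. The numerators are at most one, so
$\Pr\{J_l>\kappa+t\}\le e^{-nt}$, and hence $\E(J_l-\kappa)^+\le1/n$.

Clip $J_l$ to $[0,\kappa]$ and round it down to a multiple of $\eta$, obtaining $\hat J_l$. For
large $n$, $\E[\mu\cdot\hat J]\ge h_n(\mu)-3\eta$. As $0\le\mu\cdot\hat J\le2\kappa$, the event
$\mu\cdot\hat J\ge h_n(\mu)-4\eta$ has probability at least $\eta/(2\kappa)$. So there is a
grid point $\rho$ with
\[
\mu\cdot\rho\ge h_n(\mu)-4\eta,\qquad
\Pr\{\hat J=\rho\}\ge\alpha:=\frac{\eta}{2\kappa(1+\kappa/\eta)^2}.
\]

Draw $M_l=\lceil e^{n(\rho_l-\eta)}\rceil$ independent codewords from $Q(x_l^n)$. Decode
message 2 by the test $J_2\ge\rho_2$, and then message 1 by the test $J_1\ge\rho_1$. Skip a
test when $M_l=1$, as is the case if $\rho_l=0$. The true messages pass the required tests with
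probability at least $\alpha$. By Markov's inequality, a wrong message of sender $l$ passes with
probability at most $e^{-n\rho_l}$, where for $l=1$ the test uses the true second codeword. So
some code succeeds on $V$ with probability at least $\alpha-2e^{-n\eta}\ge\alpha/2$, for large
$n$.

The actual channel satisfies $\sum_s\pi(s)P_s\ge(\min_s\pi(s))V$. On it, the same code has
$P_c\ge p_\eta:=\frac\alpha2\min_s\pi(s)$.
\end{IEEEproof}

\begin{theorem}\label{t_all}
({\it Arbitrary FS-MAC without feedback.}) For every FS-MAC without feedback, the limit
$\mathcal O=\lim\mathcal O_n$ exists. For any initial law, $P_c$ decays exponentially along
every sequence of codes whose rate pairs stay a positive distance from $\mathcal O$. If $\pi$
has full support, then
\begin{equation}\label{e_all}
\mathcal O=\operatorname{cl}\conv\bigcup_{\epsilon<1}\C_\epsilon .
\end{equation}
\end{theorem}
\begin{IEEEproof}
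The functions $h_n$ do not depend on $\pi$, so to prove convergence we may take $\pi$ of full
support. The codes of Lemma \ref{l_tight} have $P_c$ bounded away from zero. Theorem
\ref{t_outer} therefore gives $\limsup_nh_n(\mu)\le h_L(\mu)+1/L$ for every $L$. Taking the
lower limit in $L$ shows that $h=\lim h_n$ exists. Thus $\mathcal O_n$ converges to a region
$\mathcal O$ with support function $h$, and $h_n\to h$ uniformly over the weights. Theorem
\ref{t_outer}, with one sufficiently large $L$, now gives the exponential decay. In particular,
$\C_\epsilon\subseteq\mathcal O$ for all $\epsilon<1$.

For the reverse inclusion in (\ref{e_all}), let $\mu$ have a unique maximizer $R^*$ in
$\mathcal O$, and let $t>0$. By compactness, there is $\eta>0$ such that every $R\in\mathcal O$
with $\mu\cdot R\ge h(\mu)-6\eta$ is within $t$ of $R^*$ in each coordinate. The rate pairs of
the codes of Lemma \ref{l_tight} are bounded, and all their limit points are such points of
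$\mathcal O$. Hence $(R^*-t)^+\in\C_{1-p_\eta}$. Letting $t\to0$, we see that the two sides of
(\ref{e_all}) have the same support function at a dense set of weights. They are therefore
equal.
\end{IEEEproof}

The convex hull in (\ref{e_all}) cannot be dropped in general. For example, let the state be
constant in time and select which one of the two inputs appears at the output. Then no pair of
positive rates lies in any $\C_\epsilon$.

\subsection{Capacity}
\begin{theorem}\label{t_ind}
({\it Strong converse for indecomposable FS-MACs.}) For every indecomposable FS-MAC without
feedback, every initial law and every $\epsilon\in[0,1)$,
\[
\C_\epsilon=\mathcal O=\lim_{n\to\infty}\mathcal R_n .
\]
Moreover, there is $\gamma>0$, depending only on the channel, such that every code of length
$n$ whose rate pair is at $\ell_1$ distance at least $\Delta\in(0,1]$ from $\C$ has
$P_c\le e^{1-\gamma n\Delta^3}$.
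\end{theorem}
\begin{IEEEproof}
Fix a law $Q\omega$ on blocks of length $L$, and a state $s'$. Given the inputs and $S_0$, run
two copies of the channel, started at $S_0$ and at $s'$. Call their outputs $Y^L$ and
$\bar Y^L$. Couple them in stages of $m$ steps, with $m$ as in Section \ref{s_model}. In each
stage, couple the two final states maximally, and draw the outputs from their conditional laws
given those states. Once the states agree, run the copies identically.

Let $\nu\ge1$ be the index of the first stage that ends in agreement, or of the last stage if
there is none. Then $\Pr\{\nu>j\}\le2^{-j}$, so $\E\nu\le2$ and $H(\nu)\le2\log2$. The outputs
agree after time $m\nu$, and hence
\[
H(Y^L|\bar Y^L)\le K_1:=2\log2+2m\log|\mathcal Y| .
\]
Given the inputs, $\bar Y^L$ is independent of $S_0$. Consequently
\[
I(X_1^L,S_0;Y^L|X_2^L)\le I(X_1^L,S_0;\bar Y^L|X_2^L)+K_1=I(X_1^L;\bar Y^L|X_2^L)+K_1 .
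\]
The same argument applies to the other two informations, and $s'$ is arbitrary. Put
$K=K_1+\log|\mathcal S|$. By (\ref{e_shift}) and Lemma \ref{l_inner},
\begin{equation}\label{e_gap}
R\in\mathcal O_L\quad\Longrightarrow\quad(R-K/L)^+\in\underline{\mathcal R}_L\subseteq\C .
\end{equation}
This passes from the pentagons to their convex hull because $t\mapsto t^+$ is convex and
$\underline{\mathcal R}_L$ is convex and closed under decreasing coordinates.

Letting $L\to\infty$ and using Theorem \ref{t_all}, we get
$\mathcal O\subseteq\C\subseteq\C_\epsilon\subseteq\mathcal O$. Fano's inequality gives
$\C\subseteq\liminf\mathcal R_n$. Since $\mathcal R_n\subseteq\mathcal O_n$, it follows that
$\lim\mathcal R_n=\mathcal O$.

By (\ref{e_gap}), $h_L\le h+2K/L$ at every weight. If $R$ is at distance at least $\Delta$ from
$\C$, then $\mu\cdot R\ge h(\mu)+\Delta$ for some weight $\mu$. Take
$L=\lceil(4K+2)/\Delta\rceil\le(4K+3)/\Delta$, so that $\mu\cdot R\ge h_L(\mu)+1/L+\Delta/2$.
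For $n\ge8\kappa(4K+3)/\Delta^2$, Theorem \ref{t_outer} gives
\[
P_c\le e^{-\gamma n\Delta^3},\qquad \gamma=\frac1{960\kappa^2(4K+3)} .
\]
For smaller $n$ we have $\gamma n\Delta^3<1$, and the claimed bound is trivial.
\end{IEEEproof}

\section{Applications}\label{s_app}
We draw two consequences for channels without feedback.

\subsection{Codes of finite length}
For an indecomposable FS-MAC without feedback, consider a code of length $n$ with error
probability at most $\epsilon<1$. By Theorem \ref{t_ind}, its rate pair lies within $\ell_1$
distance
\[
\Big(\frac{1-\log(1-\epsilon)}{\gamma n}\Big)^{1/3}
\]
of the capacity region, provided this quantity is less than one. The same holds when all
terminals know the initial state, since the theorem applies to each initial state with the same
$\C$ and $\gamma$.

\subsection{Connected channels}
Call an FS-MAC {\it connected} if every state can be reached from every other state, with
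positive probability, under some pair of input words. Such a channel need not be indecomposable.

\begin{corollary}
For every connected FS-MAC without feedback and every initial law,
$\operatorname{cl}\bigcup_{\epsilon<1}\C_\epsilon=\mathcal O$.
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{t_all}, it suffices to time-share $j$ codes, each of which succeeds with
probability at least some fixed $p>0$ from some initial state. There is $\beta>0$ such that any
state can be driven to any other, with probability at least $\beta$, in fewer than
$|\mathcal S|$ steps. Before each code, consider the state that is most likely given that all
earlier codes succeeded. Send the input words that drive this state to the one the next code
needs. These words can be fixed in advance. The concatenation succeeds with probability at least
$(\beta p/|\mathcal S|)^j$, and the added length is bounded.
\end{IEEEproof}

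\section{Conclusions and Future Directions}\label{s_conc}
The two capacity theorems of \cite{PWC08} behave differently at a fixed error probability. For
indecomposable channels without feedback, the region is the same at every error level, and the
probability of correct decoding decays exponentially outside it. With time-invariant feedback,
the formula holds for all stationary ergodic states unaffected by the inputs. However, for every
positive error level there is a memoryless channel on which it can be exceeded.

We have not decided the strong converse for the memoryless MAC with perfect feedback. The
construction in Theorem \ref{t_fail} does not apply there, because a sender who sees both final
marks can choose the first key correctly. It also remains to determine whether the order
$n^{-1/3}$ in Section \ref{s_app} can be improved to $n^{-1/2}$, the order known for memoryless
channels \cite{Kosut}.

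\end{document}
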